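# The critical step-size parameter of Tseng's splitting algorithms in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang, Cholamjiak and Sunthrayuth proved convergence of two adaptive Tseng algorithms when a parameter $\mu$ is smaller than a geometric constant. We ask whether this constant is a true threshold, and what happens at the threshold. Let $E$ be reflexive, strictly convex and smooth, with optimal 2-uniform convexity constant $c$. For $\mu<c$ the Halpern version converges strongly, and uniform smoothness is not needed. For every $\mu>c$ both algorithms can fail on a convex quadratic. The case $\mu=c$ depends on the space: the exact range for the Halpern version is $(0,1)$ in Hilbert spaces, but $(0,p-1]$ in $L_p$ spaces of dimension at least two, $1<p<2$. In such $L_p$ spaces of dimension at least four, the adaptive method without anchoring needs, in the worst case over normalized problems, on the order of $\varepsilon^{-2}(p-1-\mu+\varepsilon^2)^{-1}$ iterations to meet its stopping test. A corresponding formula holds in every smooth, 2-uniformly convex, non-Hilbert complex space.

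**Keywords:** maximal monotone operator; Tseng's splitting; adaptive step size; 2-uniform convexity; iteration complexity

**Mathematics Subject Classification:** 47H05, 47J25, 46B20

## 1. Introduction

Let $E\neq\{0\}$ be a real reflexive, strictly convex and smooth Banach space with duality mapping $J$. We consider the inclusion

$$\text{find } z\in E \text{ such that } 0\in(A+B)z, \tag{1.1}$$

where $A:E\to E^*$ is monotone and $L$-Lipschitz and $B:E\to2^{E^*}$ is maximal monotone.

In Hilbert spaces, Tseng [11] solved (1.1) by adding a correction to the forward-backward step. Shehu [8] carried this method over to 2-uniformly convex, uniformly smooth spaces, where it reads

$$\begin{cases}y_n=(J+\lambda_nB)^{-1}(Jx_n-\lambda_nAx_n),\\ z_n=J^{-1}\big(Jy_n-\lambda_n(Ay_n-Ax_n)\big),\end{cases} \tag{1.2}$$

with $x_{n+1}=z_n$. Yang, Cholamjiak and Sunthrayuth [14] combined (1.2), and a Halpern version of it, with the rule

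$$\lambda_{n+1}=\min\left\{\frac{\mu\|x_n-y_n\|}{\|Ax_n-Ay_n\|},\ \lambda_n+\theta_n\right\},\qquad \theta_n\ge0,\quad \sum_n\theta_n<\infty, \tag{1.3}$$

where the quotient is $+\infty$ if $Ax_n=Ay_n$ (see [5] for this rule in Hilbert spaces). Their theorems require $\mu<\sqrt{c/\kappa}$. Here $c$ is a 2-uniform convexity constant of $E$ and $\kappa$ is a 2-uniform smoothness constant of $E^*$. For the optimal constants, $\kappa=1/c$, so the condition is $\mu<c$.

Thus (1.3) removes the need to know $L$, but the user must still know $c$. A strong convexity constant restricts the steps of mirror-prox [6] in the same way. In Hilbert spaces, the identity operator shows that $\mu<1$ cannot be relaxed, and sharp parameter ranges for related methods were recently obtained in [9, 10]. We know of no such analysis of (1.2) in other Banach spaces.

In this paper, we ask for which $\mu$ these algorithms work. The answer is expressed through $\phi(y,x)=\|y\|^2-2\langle y,Jx\rangle+\|x\|^2$ and the quantities

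$$c=\inf_{x\ne y}\frac{\phi(y,x)}{\|x-y\|^2},\qquad \gamma_E(\varepsilon)=\inf\left\{\frac{\phi(y,x)}{\|x-y\|^2}:x\ne y,\ \|x-y\|\ge\varepsilon\|x\|\right\}. \tag{1.4}$$

We prove the following.

- The convergence theorems of [14] hold whenever $\gamma_E(\varepsilon)>\mu$ for all $\varepsilon>0$. This can include $\mu=c$, and it requires no uniform smoothness (Theorem 3.4).
- Both algorithms can stall as soon as one pair $x\neq y$ satisfies $\phi(y,x)\le\mu\|x-y\|^2$ (Theorem 3.5). In finite dimension, these two results settle every $\mu$.
- For $\mu\le c$ and normalized problems, the test $\|x_n-y_n\|\le\varepsilon$ used in [14] is met within about $1/\big(\varepsilon^2(\gamma_E(\varepsilon)-\mu)\big)$ iterations. In non-Hilbert complex spaces this is sharp up to constant factors, including factors in the argument of $\gamma_E$ (Theorem 3.9).
- In $L_p$, $1<p<2$, the critical value $\mu=p-1$ works. In dimension at least four, it raises the worst-case count from order $\varepsilon^{-2}$ to order $\varepsilon^{-4}$ (Theorem 4.3).

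Section 2 collects the tools. Section 3 contains the general results, and Section 4 applies them to particular spaces. Section 5 gives two explicit examples.

## 2. Preliminaries

The mapping $J:E\to E^*$ is a homogeneous, strictly monotone bijection. The mappings $J$ and $J^{-1}$ are the Gâteaux derivatives of $\frac12\|\cdot\|^2$ on $E$ and $E^*$. We have $\phi(y,x)\ge(\|x\|-\|y\|)^2$, $\phi(y,x)>0$ for $x\ne y$, and

$$\phi(y,v)=\phi(y,x)+\phi(x,v)+2\langle y-x,Jx-Jv\rangle. \tag{2.1}$$

The function $\gamma_E$ is nondecreasing and $c=\inf_{\varepsilon>0}\gamma_E(\varepsilon)\in[0,1]$. The space is 2-uniformly convex exactly when $c>0$ (see [12]). By the parallelogram law, it is a Hilbert space exactly when $c=1$.

For $x\in E$ and a unit functional $f\in E^*$, put

$$k(s)=k_{x,f}(s)=\langle J^{-1}(Jx+sf)-x,f\rangle .$$

Up to an additive constant, this is the derivative of the strictly convex function $\frac12\|Jx+sf\|^2$. Hence $k$ is continuous and strictly increasing, $k(0)=0$, and

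$$\phi\big(x,J^{-1}(Jx+sf)\big)=2\int_0^sk. \tag{2.2}$$

If $\ell=\|y-x\|>0$ and $f=J(y-x)/\ell$, then (2.1) and (2.2) give

$$0\le\phi\big(y,J^{-1}(Jx+sf)\big)=\phi(y,x)-2s\ell+2\int_0^sk. \tag{2.3}$$

The next lemma is the classical duality between convexity and smoothness (see [2, 15]).

**Lemma 2.1.** *For $c_0>0$, the following inequalities, each required for all $x,y\in E$, are equivalent:*

(a) $\phi(y,x)\ge c_0\|x-y\|^2$;

(b) $\|Jx-Jy\|\ge c_0\|x-y\|$;

(c) $\phi(y,x)\le\|Jx-Jy\|^2/c_0$.

*Proof.* The identity $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$ shows that (a) implies (b). Under (b), $k(s)\le s/c_0$ for $s\geq0$, so (2.2) gives (c). Under (c), take $s=c_0\ell$ in (2.3) and use (2.2) to obtain (a). □

**Lemma 2.2.** [1] (i) *If $x=J^{-1}(\alpha Ju+(1-\alpha)Jz)$ with $\alpha\in[0,1]$, then for every $a\in E$,*

$$\phi(a,x)\le\alpha\phi(a,u)+(1-\alpha)\phi(a,z),\qquad \phi(a,x)\le(1-\alpha)\phi(a,z)+2\alpha\langle x-a,Ju-Ja\rangle .$$

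(ii) *On a nonempty closed convex set $S$, the function $\phi(\cdot,u)$ has a unique minimizer $x^*=\Pi_Su$, and $\langle z-x^*,Ju-Jx^*\rangle\le0$ for all $z\in S$.*

**Lemma 2.3.** [13] *Suppose $a_n,e_n\ge0$, $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, $\sum e_n<\infty$ and $a_{n+1}\le(1-\alpha_n)a_n+e_n$. Then $a_n\to0$.*

By [7], the resolvent in (1.2) is everywhere defined and single-valued, and $A+B$ is maximal monotone.

A *complex* Banach space will be regarded as a real space. Complex scalars act on its real dual by $\langle x,\zeta f\rangle=\langle\bar\zeta x,f\rangle$, so that $J(\zeta x)=\zeta Jx$. The form

$$[x,f]=\langle x,f\rangle-i\langle ix,f\rangle$$

is complex-linear in $x$ and conjugate-linear in $f$. It satisfies $|[x,f]|\le\|x\|\|f\|$ and $[x,Jx]=\|x\|^2$.

## 3. Main results

**Assumption 3.1.** *The space $E$ is reflexive, strictly convex and smooth. The operators $A$ and $B$ are as in (1.1), and $S=(A+B)^{-1}0\ne\emptyset$.*

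We study the two algorithms of [14], without a stopping step. In both, $x_1\in E$ and $\lambda_1>0$ are arbitrary, and the step sizes follow (1.3).

> **Algorithm 1.** Compute $y_n,z_n$ by (1.2) and set $x_{n+1}=z_n$.

> **Algorithm 2.** Fix $u\in E$ and $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Compute $y_n,z_n$ by (1.2) and set $x_{n+1}=J^{-1}(\alpha_nJu+(1-\alpha_n)Jz_n)$.

We call $\mu>0$ *admissible for $E$* if Algorithm 2 converges strongly to a solution for every problem satisfying Assumption 3.1 and every choice of the other parameters. In arguments that cover both algorithms, Algorithm 1 is the case $\alpha_n=0$.

Put $\underline\lambda=\min\{\lambda_1,\mu/L\}$ and $\bar\lambda=\lambda_1+\sum\theta_n$. By induction, $\underline\lambda\le\lambda_n\le\bar\lambda$. The total increase of $\{\lambda_n\}$ is at most $\sum\theta_n$, so its total decrease is at most $\bar\lambda$, and $\lambda_n\to\lambda>0$. We write

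$$r_n=\|x_n-y_n\|,\qquad d_n=\phi(y_n,x_n)-\mu r_n^2 .$$

**Lemma 3.2.** *Let Assumption 3.1 hold and $0<\mu\le c$. Then $d_n\ge0$, and there are $\sigma_n\ge0$ with $\sum\sigma_n\le2(\bar\lambda/\underline\lambda)^2(1+\bar\lambda^2L^2/c^2)$ such that both algorithms satisfy*

$$\phi(z,z_n)\le(1+\sigma_n)\phi(z,x_n)-d_n,\qquad z\in S. \tag{3.1}$$

*The sequences $\{x_n\}$ and $\{z_n\}$ are bounded.*

*Proof.* Clearly $d_n\geq(c-\mu)r_n^2\geq0$. By (1.2), $w_n=(Jx_n-Jz_n)/\lambda_n$ belongs to $(A+B)y_n$. Expanding $\phi$ gives, for every $a\in E$,

$$\phi(a,z_n)=\phi(a,x_n)-\phi(y_n,x_n)+\phi(y_n,z_n)-2\lambda_n\langle y_n-a,w_n\rangle. \tag{3.2}$$

Let $\tau_n=(\lambda_n^2/\lambda_{n+1}^2-1)_+$. Then $\sum\tau_n\le2(\bar\lambda/\underline\lambda)^2$. Lemma 2.1 and (1.3) yield

$$\phi(y_n,z_n)\le\frac{\mu^2}{c}(1+\tau_n)r_n^2\le\mu r_n^2+\tau_n\phi(y_n,x_n). \tag{3.3}$$

Since $-Az\in Bz$, monotonicity of $B$ gives $\langle y_n-z,Jx_n-Jy_n-\lambda_n(Ax_n-Az)\rangle\ge0$. By (2.1) and Young's inequality,

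$$\begin{aligned}\phi(z,y_n)+\phi(y_n,x_n)&\le\phi(z,x_n)+2\bar\lambda L\|y_n-z\|\|x_n-z\|\\&\le\phi(z,y_n)+(1+\bar\lambda^2L^2/c^2)\phi(z,x_n).\end{aligned}$$

Set $\sigma_n=\tau_n(1+\bar\lambda^2L^2/c^2)$. The last term of (3.3) is then at most $\sigma_n\phi(z,x_n)$. Now (3.1) follows from (3.2), because $\langle y_n-z,w_n\rangle\ge0$.

Finally, $\phi(z,x_{n+1})\le(1+\sigma_n)\max\{\phi(z,x_n),\phi(z,u)\}$ by Lemma 2.2. Together with (3.1), this gives boundedness. □

Our sufficient condition is

$$\gamma_E(\varepsilon)>\mu\quad\text{for every }\varepsilon>0. \tag{G}$$

It holds when $\mu<c$, and it implies $\mu\le c$.

Without uniform smoothness, we cannot infer $w_n\to0$ from $r_n\to0$. We sum (3.2) over blocks of consecutive indices instead, in the spirit of the ergodic arguments in [3, 6].

**Lemma 3.3.** *Let Assumption 3.1 and (G) hold. For either algorithm, suppose that $n_l\to\infty$, that $d_{n_l-j}\to0$ for each fixed $j\ge0$, and that $x_{n_l+1}\rightharpoonup\bar x$. Then $\bar x\in S$.*

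*Proof.* Let $R>\sup_n\|x_n\|$. If $r_n\ge\varepsilon$, then

$$d_n\ge\varepsilon^2\big(\gamma_E(\varepsilon/R)-\mu\big). \tag{3.4}$$

Hence $r_{n_l-j}\to0$ for each $j$. By Lemma 2.1,

$$c\|x_{n+1}-y_n\|\le\alpha_n\|Ju-Jz_n\|+\bar\lambda Lr_n .$$

Induction on $j$ now shows that $y_{n_l-j}\rightharpoonup\bar x$ for each $j$.

Let $b\in(A+B)a$. Monotonicity, (3.2), and Lemmas 2.1 and 2.2 give

$$2\lambda_n\langle y_n-a,b\rangle\le\phi(a,x_n)-\phi(a,x_{n+1})+\alpha_n\phi(a,u)+\bar\lambda^2L^2r_n^2/c .$$

Sum over $n_l-m<n\le n_l$ and let $l\to\infty$. We obtain

$$2m\lambda\langle\bar x-a,b\rangle\le\sup_n\phi(a,x_n)<\infty .$$

Since $m$ is arbitrary, $\langle\bar x-a,b\rangle\le0$. Maximality of $A+B$ gives $\bar x\in S$. □

**Theorem 3.4.** *Let Assumption 3.1 and (G) hold.*

(i) *In Algorithm 1, $r_n\to0$ and every weak cluster point of $\{x_n\}$ lies in $S$. If $J$ is weakly sequentially continuous, then $\{x_n\}$ converges weakly.*

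(ii) *Algorithm 2 converges strongly to $\Pi_Su$.*

*Proof.* (i) Divide (3.1) by $\prod_{j\le n}(1+\sigma_j)$. It follows that $\phi(z,x_n)$ converges for each $z\in S$, and that

$$\sum_nd_n\le\phi(z,x_1)\prod_n(1+\sigma_n). \tag{3.5}$$

Thus (3.4) and Lemma 3.3 prove the first assertion. If $z,z'$ are weak cluster points, then $\langle z-z',Jx_n\rangle$ converges. Weak sequential continuity gives $\langle z-z',Jz-Jz'\rangle=0$, so $z=z'$.

(ii) Put $x^*=\Pi_Su$, $a_n=\phi(x^*,x_n)$ and $b_n=2\langle x_{n+1}-x^*,Ju-Jx^*\rangle$. Let $K$ bound $a_n$ and $|b_n|$. For large $n$, Lemma 2.2 and (3.1) give

$$a_{n+1}\le(1-\alpha_n)a_n-\tfrac12d_n+\alpha_nb_n+K\sigma_n. \tag{3.6}$$

Fix $\varepsilon>0$. We claim that, for some $m$ and all $n\ge2m$,

$$D_n:=\sum_{j=0}^{m-1}d_{n-j}\le\frac1m\quad\Longrightarrow\quad b_n\le\varepsilon .$$

Otherwise, choose a violating index $n_m$ for each $m$. By Lemma 3.3, a subsequence of $\{x_{n_m+1}\}$ converges weakly to some $\bar x\in S$. Then $2\langle\bar x-x^*,Ju-Jx^*\rangle\ge\varepsilon$, contrary to Lemma 2.2(ii). This proves the claim, and so $b_n\le\varepsilon+KmD_n$ for $n\ge2m$.

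Define

$$\tilde a_n=a_n+\frac1{2m}\sum_{j=1}^{m-1}(m-j)d_{n-j}.$$

Then $0\le\tilde a_n-a_n\le D_n/2$ and $\tilde a_{n+1}-\tilde a_n=a_{n+1}-a_n+d_n/2-D_n/(2m)$. From (3.6),

$$\tilde a_{n+1}\le(1-\alpha_n)\tilde a_n+\alpha_n\varepsilon+K\sigma_n+\Big(\alpha_n\big(\tfrac12+Km\big)-\frac1{2m}\Big)D_n .$$

The last term is eventually nonpositive. Lemma 2.3, applied to $(\tilde a_n-\varepsilon)_+$, gives $\limsup a_n\le\varepsilon$. Hence $c\|x_n-x^*\|^2\le a_n\to0$. □

We turn to the converse. **All examples below use $\lambda_1=1$ and $\theta_n=0$.** The step size then stays equal to $1$ as long as

$$\|Ax_n-Ay_n\|\le\mu r_n. \tag{3.7}$$

Fix $x\in E$ and a unit functional $f$. Let $B=0$ and $Ah=g(\langle h-x,f\rangle)f$, where $g$ is nondecreasing and Lipschitz. This operator is the gradient of a convex function. If $\lambda_n=1$ and $Jx_n=Jx+s_nf$, then, with $k=k_{x,f}$ and $t_n=s_n-g(k(s_n))$,

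$$Jy_n=Jx+t_nf,\qquad Jz_n=Jx+\big(s_n-g(k(t_n))\big)f,\qquad r_n\ge k(s_n)-k(t_n). \tag{3.8}$$

**Theorem 3.5.** (i) *Suppose that $\phi(y,x)\le\mu\|x-y\|^2$ for some $x\neq y$, as is the case whenever $\mu>c$. There is a solvable problem with $B=0$, with $A$ the gradient of a convex quadratic and with $\lambda_1L\le\mu$, on which both algorithms remain at a point outside $S$. In particular, $\mu$ is not admissible.*

(ii) *If $\mu>c$, there is a solvable problem with $B=0$ and $A$ the Lipschitz gradient of a convex function, on which Algorithm 1 has an orbit of period two with $x_n,y_n\notin S$.*

*Proof.* (i) Put $\ell=\|x-y\|$, $\gamma=\phi(y,x)/\ell^2\in(0,\mu]$ and $f=J(y-x)/\ell$. Taking $s=\gamma\ell$ in (2.3) gives

$$\int_0^{\gamma\ell}\big(k(s)-s/\gamma\big)\,ds\ge0 .$$

Hence $s_0\le\gamma k(s_0)$ for some $s_0>0$. Take $L=s_0/k(s_0)\le\mu$, $g(t)=Lt$ and $u=x_1=J^{-1}(Jx+s_0f)$. Then (3.7) holds, and (3.8) gives $z_n=x_n=x_1$ for all $n$. We have $Ax=0$, whereas $Ax_1=s_0f\ne0$.

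(ii) We may now choose $\gamma<\mu$, so that $s_0<\mu k(s_0)$. By continuity, there is $t\in(0,s_0/2)$ such that, for both signs,

$$s_0+2t\le\mu\big(k(s_0\pm t)-k(\pm t)\big).$$

Let $g$ be nondecreasing and piecewise linear, with values $-2t,2t,s_0,s_0$ at the points $k(-t)<k(t)<k(s_0-t)<k(s_0+t)$. It has a zero, so $S\neq\emptyset$. If $s_n=s_0\pm t$, then (3.8) gives $t_n=\pm t$ and $s_{n+1}=s_0\mp t$, and (3.7) holds. The operator $A$ is nonzero at all four points. □

In complex spaces, rotations produce explicit orbits. The case $A=0$ of the next lemma is the familiar rotation example for the proximal point method (see [4]).

**Lemma 3.6.** *Let $E$ be complex. Let $y,v\in E$ and $\nu\in\mathbb C\setminus\{-1\}$ satisfy $\langle y,\nu Jv\rangle=0$. Put*

$$x=(1+\nu)v,\qquad e=x-y,\qquad\eta=Jv-Jy,\qquad\rho=\operatorname{dist}(e,\mathbb Cy).$$

*Suppose that $\|\eta\|\le\mu\|e\|$, that $\langle e,\eta\rangle\ge0$, and that $\eta=0$ or $\rho>0$. Then there is a problem with $0\in S$ on which Algorithm 1 produces*

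$$x_n=(1+\nu)^{1-n}x,\qquad y_n=(1+\nu)^{1-n}y .$$

*Here $A=0$ if $\eta=0$. Otherwise $A$ is linear and $\|A\|\le3\|e\|\|\eta\|/\rho^2$.*

*Proof.* If $\eta\ne0$, the Hahn–Banach theorem gives $f$ with $[y,f]=0$, $[e,f]=1$ and $\|f\|=1/\rho$. Define

$$Ah=[h,f]\eta-[h,\eta]f+[e,\eta][h,f]f .$$

Then $\langle h,Ah\rangle=\langle e,\eta\rangle|[h,f]|^2\ge0$, and the norm bound follows from $\rho\le\|e\|$. In both cases $A$ is complex-linear, $Ae=\eta$ and $\langle y,Ay\rangle=0$.

The functional $b=Jx-Ax-Jy=\nu Jv-Ay$ satisfies $\langle y,b\rangle=0$. So $\{(\zeta y,\zeta b):\zeta\in\mathbb C\}$ is a monotone set. Let $B$ be a maximal monotone extension of it. If $x_n=\zeta x$ and $\lambda_n=1$, then $y_n=\zeta y$ and $Jz_n=\zeta(Jy+\eta)=J(\zeta v)$. Moreover, (3.7) holds. The result follows by induction. □

**Theorem 3.7.** *Let $E$ have complex dimension at least two, and let $\mu>c>0$. There is a solvable problem with $A$ linear on which $\|x_n\|$ and $\|y_n\|$ grow exponentially, for Algorithm 1 and for Algorithm 2 with $u=0$.*

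*Proof.* By Lemma 2.1, the pairs $(Jv,Jy)$ with $\|Jv-Jy\|<\mu\|v-y\|$ form a nonempty open subset of $E^*\times E^*$. Choose such a pair with $y\ne0$. Perturbing $Jv$, we may assume that $v\notin\mathbb Cy$ and $[y,Jv]\notin\mathbb R$.

The real line $\{\nu:\langle y,\nu Jv\rangle=0\}$ is then different from the imaginary axis. It therefore contains arbitrarily small $\nu$ with $|1+\nu|<1$. Since $\langle v-y,Jv-Jy\rangle>0$, Lemma 3.6 applies to such a $\nu$. In Algorithm 2 the orbit is multiplied by $\prod_{j<n}(1-\alpha_j)$, which decays subexponentially. □

We next count iterations. Fix $\Lambda\ge1$. Call a run of Algorithm 1 *normalized* if

$$\|x_1\|\le2,\qquad \min_{z\in S}\|z\|\le2,\qquad\sum_n\theta_n\le\lambda_1,\qquad\lambda_1L\le\Lambda\mu .$$

Let $N_\Lambda(\mu,\varepsilon)$ be the supremum of the integers $N\geq0$ for which some normalized run has $r_1,\dots,r_N>\varepsilon$. We use the convention $1/0=\infty$.

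**Lemma 3.8.** *Let $0<\mu\le c$, $0<\varepsilon\le1$ and $\delta>16(\gamma_E(\varepsilon)-\mu)/c$. Then $\mu\ge(1-\delta)c$, and there are $y,v\in E$ and $r\in[\varepsilon/12,\varepsilon/6]$ such that*

$$\|y\|=1,\qquad\|Jv-Jy\|=cr,\qquad\langle v-y,Jv-Jy\rangle\ge(1-\delta)cr^2. \tag{3.9}$$

*Proof.* The first assertion follows from $c\le\gamma_E(\varepsilon)$. Choose $x\ne x'$ such that $\ell=\|x'-x\|\ge\varepsilon\|x\|$ and $\phi(x',x)\le(c+c\delta/16)\ell^2$. Put $f=J(x'-x)/\ell$ and $T=c\ell/2$.

By Lemma 2.1, $q(s)=s/c-k_{x,f}(s)$ is nondecreasing, and $q(0)=0$. Formula (2.3) at $s=2T$ gives

$$2Tq(T)\le2\int_0^{2T}q\le\frac{c\delta\ell^2}{16},\qquad\text{so}\qquad q(T)\le\frac{\delta T}{8c}.$$

Let $R=\max_{0\le s\le T}\|Jx+sf\|$. Then $T/2\le R\le3T/(c\varepsilon)$. The maximum is attained at an endpoint. On the adjacent subinterval of length $T/4$ we have $\|Jx+sf\|\ge R/2$.

Set $\ell'=c\varepsilon R/12\le T/4$. That subinterval contains at least $T/(8\ell')$ nonoverlapping intervals of length $\ell'$. On one of them, say $[s,s+\ell']$, the increment of $q$ is at most $\delta\ell'/c$. With $R'=\|Jx+sf\|\in[R/2,R]$, take

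$$Jy=\frac{Jx+sf}{R'},\qquad Jv=\frac{Jx+(s+\ell')f}{R'},\qquad r=\frac{\ell'}{cR'}.$$

Then $\langle v-y,f\rangle\ge(1-\delta)r$, which gives (3.9). □

**Theorem 3.9.** *Let $0<\mu\le c$.*

(i) *There is $K$, depending only on $\Lambda$, such that*

$$N_\Lambda(\mu,\varepsilon)\le\frac{K}{\varepsilon^2\big(\gamma_E(\varepsilon/K)-\mu\big)} .$$

(ii) *For $\varepsilon\le1/25$,*

$$N_\Lambda(\mu,\varepsilon)+1\ge\frac{c}{96\big(\gamma_E(25\varepsilon)-\mu\big)} .$$

*Consequently, $N_\Lambda(\mu,\varepsilon)$ is finite for every $\varepsilon>0$ if and only if (G) holds.*

(iii) *Let $E$ be complex and $c<1$. There are $\Lambda_0,\varepsilon_0,k_0>0$, depending only on $c$, such that for $\Lambda\ge\Lambda_0$ and $\varepsilon\le\varepsilon_0$,*

$$N_\Lambda(\mu,\varepsilon)+1\ge\frac{k_0}{\varepsilon^2\big(\gamma_E(25\varepsilon)-\mu\big)} .$$

*Proof.* (i) In a normalized run, $\bar\lambda/\underline\lambda\le2\Lambda$ and $\bar\lambda L/c\le2\Lambda$. By (3.1) and (3.5), both $\sup\|x_n\|$ and $\sum d_n$ are bounded in terms of $\Lambda$. Now use (3.4), which does not require (G).

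For the other parts, put $\delta_*=16(\gamma_E(25\varepsilon)-\mu)/c$. Given $\delta>\delta_*$, apply Lemma 3.8 at the scale $25\varepsilon$. This gives $y,v,r$ with $2\varepsilon<r<5\varepsilon$ and $r\le1/6$. Write $h=v-y$ and $\eta=Jv-Jy$.

(ii) Use (3.8) with base point $y$, $f=\eta/\|\eta\|$, $g(t)=\mu t$ and $s_1=cr$. This run is normalized, and (3.7) holds because $L=\mu$. Since $s/c-k(s)$ is nondecreasing, (3.9) gives

$$s/c-\delta r\le k(s)\le s/c\qquad(0\le s\le cr).$$

If $s_n\in[0,cr]$, it follows that $0\le t_n\le\min\{s_n,2\delta cr\}$ and $s_n-t_n\le s_{n+1}\le s_n$. By induction, $s_n\ge cr(1-2(n-1)\delta)$, and hence

$$r_n\ge k(s_n)-k(t_n)\ge r(1-3n\delta).$$

So $r_n>\varepsilon$ for $n\le1/(6\delta)$. Let $\delta\downarrow\delta_*$. The final assertion follows from (i) and the monotonicity of $\gamma_E$.

(iii) Put $M=16/c$. The numbers $\delta_0\le1/5$ and $\varepsilon_0$ are taken small in terms of $c$.

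Suppose first that $\delta_*\ge\delta_0$. Apply Lemma 3.6 with two equal unit vectors and $\nu=2i\varepsilon$. Then $r_n=2\varepsilon(1+4\varepsilon^2)^{(1-n)/2}>\varepsilon$ for $n\le1/(4\varepsilon^2)$, which suffices.

Now let $\delta_*<\delta<\delta_0$, and put $h_0=J^{-1}\eta/c$. By (3.9) and Lemma 2.1,

$$(1-\delta)r\le\|h\|\le r=\|h_0\|,\qquad c\|h-h_0\|^2\le\phi(h,h_0)\le2\delta r^2 .$$

Consider $\Xi=[v,Jy]-\overline{[y,Jv]}$. Its real part is $\frac12(\phi(y,v)-\phi(v,y))$, and both values of $\phi$ lie in $[c(1-\delta)^2r^2,cr^2]$. Its imaginary part is $-\operatorname{Im}[h,\eta]=-\operatorname{Im}[h-h_0,\eta]$. Therefore

$$|\Xi|\le3r^2\sqrt\delta. \tag{3.10}$$

The set $\{\nu:\langle y,\nu Jv\rangle=0\}$ contains a ray from $0$ on which $\operatorname{Re}\nu\ge0$. Choose $\nu$ on this ray so that the numbers $a=\|v\|^2\operatorname{Re}\nu$ and $t=|\nu|\|v\|$ satisfy

$$2a+t^2=\|v\|^2\big(|1+\nu|^2-1\big)=M\delta r^2. \tag{3.11}$$

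Put $e=h+\nu v$. The choice of the ray gives $\langle\nu v,\eta\rangle=a-\operatorname{Re}(\nu\Xi)$. Also, $\phi(e,h_0)\ge c\|e-h_0\|^2\ge ct^2/2-2\delta r^2$. Hence

$$\begin{aligned}\|e\|^2&=\phi(e,h_0)+\frac2c\langle e,\eta\rangle-r^2\\&\ge r^2-4\delta r^2+\frac c2(t^2+2a)-\frac2c|\nu||\Xi|\ \ge\ (1+3\delta)r^2 .\end{aligned}$$

The last step uses (3.10), (3.11), the bound $|\nu|\le2r\sqrt{M\delta}$ and the smallness of $\varepsilon_0$. Since $(1-\delta)^2(1+3\delta)\ge1$, we obtain $\|\eta\|=cr\le\mu\|e\|$.

We have $t\le r\sqrt{M\delta}$. So, for small $\delta_0$, we get $\|e\|\le2r$, $\langle e,\eta\rangle>0$, and

$$|[e,Jy]|=\big|\overline{[y,\eta]}+\Xi+[\nu v,Jy]\big|\le cr+|\Xi|+t\le\frac{1+c}2r .$$

For every $\zeta\in\mathbb C$, we have $\|e\|\le|\zeta|+\|e-\zeta y\|\le|[e,Jy]|+2\|e-\zeta y\|$. Thus $\operatorname{dist}(e,\mathbb Cy)\ge(1-c)r/4$.

Lemma 3.6 now gives a run with $\|A\|\le96c/(1-c)^2$ and $\|x_1\|^2=\|v\|^2+M\delta r^2\le4$. It is normalized for $\Lambda_0=120/(1-c)^2$. By (3.11),

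$$r_n\ge r(1+4M\delta r^2)^{(1-n)/2}>\varepsilon\qquad\text{for }n\le\frac1{4M\delta r^2}.$$

Use $r<5\varepsilon$ and let $\delta\downarrow\delta_*$. □

## 4. Theoretical applications

### 4.1. The case of finite-dimensional spaces

**Theorem 4.1.** *Let $E$ be finite-dimensional, strictly convex and smooth. Then $\mu>0$ is admissible if and only if*

$$\phi(y,x)>\mu\|x-y\|^2\quad\text{for all }x\ne y. \tag{4.1}$$

*The same condition characterizes convergence of Algorithm 1 to a solution for all data. If $\dim E\ge2$, $c>0$, and the unit sphere contains no arc of an ellipse centered at $0$, then the admissible range is $(0,c]$.*

*Proof.* Necessity is Theorem 3.5(i). In (1.4) we may normalize $\|x-y\|=1$, and then $\|x\|\le1/\varepsilon$. As $J$ is continuous, the infimum defining $\gamma_E(\varepsilon)$ is attained. Thus (4.1) implies (G), and Theorem 3.4 applies.

Suppose that (4.1) fails for $\mu=c>0$ at a pair $x,y$, and put $h=y-x$. The function $G(t)=\|x+th\|^2-ct^2\|h\|^2$ is convex by the definition of $c$. Since $G(1)=G(0)+G'(0)$, it is affine on $[0,1]$.

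If $x,y$ are linearly dependent, then $\phi(y,x)=\|h\|^2$, so $c=1$ and $E$ is Euclidean. Otherwise $\|\cdot\|^2$ agrees with a quadratic form on the sector spanned by $x$ and $y$. This form is positive definite because $c>0$. In both cases the sphere contains an elliptic arc. □

### 4.2. The case of $L_p$ spaces and Schatten classes

Let $1<p<2$. Let $E$ be a real or complex $L_p$ space, or a complex Schatten class $S_p$, of dimension at least two over its scalar field. Ball, Carlen and Lieb [2] proved that

$$\left(\frac{\|a+b\|^p+\|a-b\|^p}2\right)^{2/p}\ge\|a\|^2+(p-1)\|b\|^2. \tag{4.2}$$

We extract a fourth-order remainder from this inequality.

**Lemma 4.2.** *We have $c=p-1$, and $\gamma_E(\varepsilon)-c\asymp\varepsilon^2$ for $0<\varepsilon\le1$, with constants depending only on $p$.*

*Proof.* For $|t|\le1$, the binomial series gives

$$\tfrac12\big((1+t)^{p/2}+(1-t)^{p/2}\big)\le1-\tfrac18p(2-p)t^2 .$$

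The bound remains true when the left side is raised to the power $2/p>1$. By homogeneity, for $F_1,F_2\in[0,R^2]$,

$$\left(\frac{F_1^{p/2}+F_2^{p/2}}2\right)^{2/p}\le\frac{F_1+F_2}2-\frac{p(2-p)}{32R^2}(F_1-F_2)^2 .$$

Let $h=y-x\neq0$ and $R=\max\{\|x\|,\|y\|\}$. Put $F(t)=\|x+th\|^2$ and $G(t)=\phi(x+th,x)-(p-1)t^2\|h\|^2$. By (4.2), for $0\le s<t\le1$,

$$G(s)+G(t)-2G\Big(\frac{s+t}2\Big)\ge\frac{p(2-p)}{16R^2}\big(F(s)-F(t)\big)^2. \tag{4.3}$$

So $G$ is convex. As $G(0)=G'(0)=0$, it is nonnegative and nondecreasing, and the left side of (4.3) is at most $G(1)$.

Convexity of $G$ also gives $F(0)+F(1)-2F(1/2)\ge(p-1)\|h\|^2/2$. Hence $|F(s)-F(t)|\ge(p-1)\|h\|^2/4$ for $(s,t)=(0,\frac12)$ or for $(s,t)=(\frac12,1)$. We conclude that

$$\phi(y,x)\ge(p-1)\|h\|^2+\frac{p(2-p)(p-1)^2}{256}\cdot\frac{\|h\|^4}{R^2}.$$

If $\|h\|\ge\varepsilon\|x\|$, then $R\le2\|h\|/\varepsilon$. This proves the lower bound.

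For the upper bound, work in an isometric copy of $\ell_p^2$ with $\|(1,1)\|=1$. The points $x=(1,1)$ and $y=(1+\varepsilon,1-\varepsilon)$ satisfy $\|x-y\|=\varepsilon$ and $\phi(y,x)=\|y\|^2-1=(p-1)\varepsilon^2+O(\varepsilon^4)$. □

**Theorem 4.3.** *Let $E$ be as above.*

(i) *The admissible values of $\mu$ are exactly $0<\mu\le p-1$.*

(ii) *Let $E$ have real dimension at least four. There is $\Lambda_0=\Lambda_0(p)$ such that, for $\Lambda\ge\Lambda_0$, $0<\mu\le p-1$ and $0<\varepsilon\le\varepsilon_0(p,\Lambda)$,*

$$N_\Lambda(\mu,\varepsilon)\asymp\frac1{\varepsilon^2\,(p-1-\mu+\varepsilon^2)},$$

*with constants depending only on $p$ and $\Lambda$.*

*Proof.* Part (i) follows from Lemma 4.2 and Theorems 3.4 and 3.5. Theorem 3.9 gives the upper bound in (ii), and also the lower bound in the complex cases. It remains to prove the lower bound for real $L_p$. Below, $K$ and $k_1$ denote positive constants depending only on $p$, and $K$ may change from line to line.

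**Step 1. Reduction to four dimensions.** Let $X=\ell_p^2$, normalized so that $o=(1,1)$ has norm one, and let $j$ be its duality mapping. Give $E_0=X\times X$ the norm

$$\|(a,b)\|=\left(\frac{\|a+b\|^p+\|a-b\|^p}2\right)^{1/p}.$$

Under the componentwise pairing, the dual norm is given by the same formula on $X^*\times X^*$ with the conjugate exponent $p'$.

The space $E_0$ is isometric to $\ell_p^4$. Four disjointly supported functions give an isometry $\iota:E_0\to E$ with a left inverse $\pi$ of norm one. Then $\pi^*$ is an isometry and $J\iota=\pi^*J$. A run in $E_0$ transfers to $E$ by using $\pi^*A\pi$ and a maximal monotone extension of $\{(\iota x,\pi^*b):b\in Bx\}$. We may therefore assume $E=E_0$.

Let $(\beta_0,\beta_1)$ be the gradient at $(1,t)$ of the function $(s,t)\mapsto\frac12\big((|s+t|^{p'}+|s-t|^{p'})/2\big)^{2/p'}$. The definition of $J$ and Taylor expansion give

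$$J(\beta_0a,\beta_1a)=(ja,t\,ja),\qquad\beta_0=1+O(t^4),\qquad\beta_1=t/c+O(t^3). \tag{4.4}$$

**Step 2. A slow rotation.** Near $o$, the mapping $j$ is $C^\infty$. Its derivative $H$ at $o$ satisfies $Ho=jo$ and $\langle h,Hh\rangle\ge c\|h\|^2$. Let $U$ be a ball of small radius $\varrho<1/2$ around $o$. Let $\chi:X\to[0,1]$ be $1/\varrho$-Lipschitz, equal to $1$ on $U$ and equal to $0$ outside the doubled ball.

The mapping $\chi(j-H)$ has Lipschitz constant $O(\varrho)$. We can therefore fix $\varrho$ so that $\tilde j=H+\chi(j-H)$ is Lipschitz and $c/2$-strongly monotone. It equals $j$ on $U$ and vanishes at $0$.

Define the skew operator $Q:X\to X^*$ by $Q(h_1,h_2)=(-h_2,h_1)$. For $\omega>0$, let $Pa$ be the unique solution $a'$ of $\tilde ja'+\omega Q(a'-o)=\tilde ja$. Then $Po=o$, and $P$ is Lipschitz uniformly in $\omega$. For all small $\omega$, the mapping

$$\Psi(a)=\tilde ja-\omega\chi(a)Q(Pa-o)$$

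is therefore monotone and $K$-Lipschitz, with $\Psi(0)=0$.

Fix $a_0\ne o$ such that $\{a:\phi(o,a)\le\phi(o,a_0)\}\subset U$. Define $a_n$ by $ja_n+\omega Q(a_n-o)=ja_{n-1}$. Since $Q$ is skew, (2.1) and Lemma 2.1 give

$$\phi(o,a_{n-1})-\phi(o,a_n)=\phi(a_n,a_{n-1})\le K\omega^2\phi(o,a_n).$$

Hence $a_n\in U$, $a_n=Pa_{n-1}$ and $\Psi(a_{n-1})=ja_n$. Moreover, $\|a_n-o\|$ is bounded below, independently of $\omega$, for $n\le\omega^{-2}$. As $j$ is bi-Lipschitz on $U$,

$$k_1\omega\le\|a_n-a_{n-1}\|\le K\omega\qquad(n\le\omega^{-2}). \tag{4.5}$$

**Step 3. The problem.** Let $B(a,0)=\{\omega Q(a-o)\}\times X^*$, and let $B(a,b)=\emptyset$ for $b\ne0$. This operator is maximal monotone.

If $\mu<c/2$, take $A=0$, $x_1=(a_0,0)$ and $\omega=2\varepsilon/k_1$. Then $r_n=\|a_n-a_{n-1}\|>\varepsilon$ for $n\le\omega^{-2}$, which suffices.

If $\mu\ge c/2$, put $t=4c\varepsilon$, $\delta=c-\mu+t^2$ and $\omega=Mt\sqrt\delta$, where $M=M(p)$ will be large. Define

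$$A(a,b)=\big(0,\ t\Psi(b/\beta_1)\big),\qquad x_1=(\beta_0a_0,\beta_1a_0).$$

For small $\varepsilon$, the operator $A$ is monotone and $K$-Lipschitz, and $(o,0)\in S$. So the run is normalized for a suitable $\Lambda_0$. By (4.4) and induction, as long as the step size equals $1$,

$$x_n=(\beta_0a_{n-1},\beta_1a_{n-1}),\qquad y_n=(a_n,0),\qquad Ax_n-Ay_n=(0,t\,ja_n).$$

We check (3.7) for $n\le\omega^{-2}$. Note that $\omega\ge Mt^2$. By (4.2), (4.4) and (4.5),

$$r_n^2\ge\beta_1^2\|a_{n-1}\|^2+c\|\beta_0a_{n-1}-a_n\|^2\ge\beta_1^2\|a_{n-1}\|^2+\frac{ck_1^2\omega^2}4 .$$

On the other hand,

$$\frac{\|Ax_n-Ay_n\|^2}{\mu^2}=\frac{t^2\|a_n\|^2}{\mu^2}\le\beta_1^2\|a_{n-1}\|^2+Kt^2(\delta+\omega).$$

Since $t^2(\delta+\omega)\le(M^{-2}+M^{-1})\omega^2$, a large $M$ ensures (3.7). Thus $r_n\ge\beta_1/2>\varepsilon$ for all $n\le\omega^{-2}=1/(M^2t^2\delta)$, as required. □

## 5. Examples

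**Example 5.1.** Let $p=4/3$, so that $c=1/3$. Give $\mathbb R^2$ the norm $\|(a,b)\|=((|a+b|^p+|a-b|^p)/2)^{1/p}$. Take $A(a,b)=(0,\mu b)$, $B=0$ and $Jx_1=(1,s_1)$, with $s_1>0$ small. By (3.8), Algorithm 1 becomes

$$s_{n+1}=s_n-\mu k\big(s_n-\mu k(s_n)\big),\qquad k(s)=\frac{3s+s^3}{\sqrt{1+6s^2+s^4}}=3s-8s^3+O(s^5).$$

There are three regimes.

- For $\mu<1/3$, convergence is linear, with asymptotic factor $1-3\mu+9\mu^2$.
- For $\mu=1/3$, we have $s_{n+1}=s_n-\frac83s_n^3+O(s_n^5)$, so $s_n\sim\sqrt{3/(16n)}$.
- For $1/3<\mu<1$, there are fixed points outside $S$, given by $s^2=\sqrt{8/(1-\mu^2)}-3$.

In the Euclidean plane $k(s)=s$. The cubic term is then absent, and the critical iteration does not move.

**Example 5.2.** Let $E$ be the $\ell_2$-sum of the planes with norms $(\|a\|_2^2+\|a\|_m^2)^{1/2}$, $m=2,3,\dots$. This space is smooth and $c\ge1/2$. It is not uniformly smooth, because these norms converge to a nonsmooth norm. The theorems of [8, 14] do not cover it, but every $\mu<1/2$ is admissible by Theorem 3.4.

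## 6. Conclusions

With optimal constants, the bound $\sqrt{c/\kappa}$ of [14] is the true threshold in every space considered there, and uniform smoothness can be dropped. The threshold itself is admissible in $L_p$ for $1<p<2$, but not in Hilbert spaces.

Two questions remain. First, in infinite dimension it may happen that $\gamma_E(\varepsilon)=c$ for some $\varepsilon>0$ although no pair attains $c$. In that case Theorem 3.9 excludes a uniform iteration bound at $\mu=c$, but we have not decided whether each individual run converges. Second, the matching lower bounds in Theorems 3.9(iii) and 4.3(ii) concern the adaptive rule with $\lambda_1L\le\Lambda_0\mu$. We do not claim them for fixed steps with $\lambda L\le\mu$.
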